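# Oracle Confidence Bands After Clustering Smooth Trends, and the Cluster Size They Require

Claude

*Autonomous unpublished manuscript*

Inference on the trend of an estimated cluster is usually justified by assuming that the clustering makes no mistakes. Splitting methods remove this assumption, but they divide the information between clustering and inference. This article shows that for smooth trends the division can be avoided, and finds the cluster size at which this becomes possible. We consider polynomially many independent series of length $n$, with trends of Hölder smoothness $s\in(1/2,2]$. The errors are locally stationary with unknown laws that vary equally smoothly, geometrically decaying dependence, and moments of all orders. We construct a copy of the data that asymptotically preserves least squares comparisons of trends. Any clustering rule may be applied to it, and no group separation is assumed. For clusters of size $m$ with $n^{1/(2s)}\log n\ll m\le n^{2s-\varepsilon}$, we obtain simultaneous bands for the smoothed cluster trends. They have asymptotically exact conditional coverage, and asymptotically the width of full-data bands for clusters fixed in advance. The lower limit is sharp. Under Gaussian errors, with between $n^\varepsilon$ and $O(n^{1/(2s)}\log n)$ series, no lossless series-by-series copy allows one estimator to attain even the oracle rate for all clustering rules.

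KEY WORDS: Cumulant expansion; Local linear estimation; Locally stationary processes; Selective inference; Simultaneous confidence bands.

## 1. INTRODUCTION

Time series are usually clustered so that the series in each cluster can be pooled and their trend estimated accurately. Zhang (2013) developed this program for trends that agree up to vertical shifts. That article proved a central limit theorem for the pooled local linear estimate of a given group, and showed that an information criterion recovers well-separated groups. Recovery under weaker separation was studied by Vogt and Linton (2020) and Khismatullina and Vogt (2022). Oracle results for grouped panels, such as those of Bonhomme and Manresa (2015), also rest on recovering the partition.

Without separation, the central limit theorem does not transfer to estimated clusters. Suppose that all trends are zero, the errors are independent standard normal, and the series are divided by the sign of their fitted slopes. Each cluster then displays a spurious trend of size $n^{-1/2}$, however many series it contains. For a large cluster this is far wider than the nominal confidence band.

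Two kinds of remedy are available. The first conditions on the output of a specific algorithm; see Chen and Witten (2023), González-Delgado et al. (2023), and Gao, Bien, and Witten (2024) for Gaussian data. The closest work for panels is Akgün and Okui (2026). They treat linear models after two $k$-means procedures, exactly for Gaussian errors with known covariance and asymptotically for a fixed number of series.

The second kind gives the selection step only part of the information. This is done by splitting the sample (Cox 1975; Patton and Weller 2023) or by adding noise (Tian and Taylor 2018; Rasines and Young 2023; Dharamshi et al. 2024; Leiner et al. 2025; Perry, Panigrahi, and Witten 2026). Fisher information spent on selection is then unavailable for conditional inference (Fithian, Sun, and Taylor 2014). One would therefore expect that a nearly unimpaired clustering step forces very wide bands.

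We show that this expectation is wrong for large clusters and right for small ones. Consider
$$y_{k,i}=\mu_k(i/n)+e_{k,i},\qquad k=1,\dots,p,\quad i=1,\dots,n. \tag{1}$$
The target for a selected set $S$ is its average trend $\mu_S=|S|^{-1}\sum_{k\in S}\mu_k$. If the trends in $S$ are parallel, this is the common trend of Zhang (2013). It remains well defined when there is no true partition. Under the conditions of Section 2.1, we obtain three results.

First, we construct a copy of the data that keeps parallel trends parallel and asymptotically reproduces least squares comparisons. For Gaussian white noise it is asymptotically lossless.

Second, after any rule has been applied to the copy, a linear estimate obeys the same limit theorem as the full-data estimate for fixed clusters. It yields simultaneous bands of the same asymptotic width. Rate-optimal bandwidths are allowed for clusters of size $m$ with $n^{1/(2s)}\log n\ll m\le n^{2s-\varepsilon}$.

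Third, for Gaussian errors, the lower limit on $m$ cannot be improved by any lossless series-by-series construction that is to be valid for all rules. For twice differentiable trends the boundary is $n^{1/4}\log n$. To our knowledge, neither the possibility of such inference nor its boundary was known.

Zhang (2013) closed by suggesting that clustering and estimation may call for different bandwidths. That difference is what we exploit. One series carries almost no information about its trend on time scales finer than $n^{-1/(2s)}$. The error of a pooled estimate, in contrast, arises on the scale of its bandwidth, which is much finer for a large cluster. We therefore release only the coarse scales. The main technical step shows that the resulting selection bias is a piecewise polynomial in time, up to a very small error, even for nonlinear and non-Gaussian noise. A vanishing holdout sample then suffices to remove it.

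This step combines the Gaussian integration by parts behind Tweedie's formula (Efron 2011) with the cumulant expansion of Barbour (1986). The idea of correcting a large biased sample by a small unbiased one, when the bias is simple, appears in Kallus, Puli, and Shalit (2018). There the form of the bias is an assumption. Here it is derived from local stationarity.

Section 2 gives the construction, the conditional limit theorem, and the lower bound. Section 3 describes the bands and the tuning parameters. Section 4 concludes, and the Appendix contains all proofs.

## 2. MAIN RESULTS

### 2.1 Model Assumptions

Fix $s\in(1/2,2]$ and $\gamma\in(0,1)$. For $s\le1$, let $\mathcal H(s,L)$ contain the functions on $[0,1]$ with $|f(t)-f(t')|\le L|t-t'|^s$. For $s>1$, require instead $|f'|\le L$ and $|f'(t)-f'(t')|\le L|t-t'|^{s-1}$. Vertical shifts are unrestricted. The same definition applies to functions with values in $\mathcal L^r$, whose norm is denoted by $\|\cdot\|_r$.

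We identify $f$ with the vector $\{f(i/n)\}_{i\le n}$ when convenient. For vectors, matrices and tensors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the entrywise Euclidean, sum and maximum norms.

Let $e_{k,i}=G_k(i/n;\mathcal F_{k,i})$, where $\mathcal F_{k,i}=(\dots,\epsilon_{k,i-1},\epsilon_{k,i})$ and all the innovations are independent and identically distributed (iid). The functions $G_k$ are unknown and may differ across series. Let $\mathcal F^\star_{k,i}$ be $\mathcal F_{k,i}$ with $\epsilon_{k,0}$ replaced by an independent copy. The dependence measure of Wu (2005) and the long-run variance are
$$\theta_{i,r}=\sup_{k,t}\|G_k(t;\mathcal F_{k,i})-G_k(t;\mathcal F^\star_{k,i})\|_r,\qquad g_k(t)=\sum_{l\in\mathbb Z}E\{G_k(t;\mathcal F_{k,0})G_k(t;\mathcal F_{k,l})\}.$$
The construction has a tuning parameter $\eta=\eta_n$. We assume the following.

(A1) $\mu_k\in\mathcal H(s,L)$ for all $k$, and $p\le n^{1/\gamma}$.

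(A2) $EG_k(t;\mathcal F_{k,0})=0$. For every $r\ge2$ there is a constant $C_r$ such that each map $t\mapsto G_k(t;\mathcal F_{k,0})\in\mathcal L^r$ is bounded by $C_r$ and belongs to $\mathcal H(s,C_r)$.

(A3) $\theta_{i,2}\le C\rho^i$ for some $\rho<1$, and $\inf_{k,t}g_k(t)\ge c>0$.

(A4) $\eta\to0$ and $\eta\ge n^{-c_0}$, where $c_0>0$ is sufficiently small, depending only on $s$ and $\gamma$.

For example, (A2) and (A3) hold for $G_k(t;\mathcal F_{k,i})=\sum_{l\ge0}a(t)^l\epsilon_{k,i-l}$ with $a\in\mathcal C^2[0,1]$, $\sup|a|<1$, and centered nondegenerate innovations having all moments. The innovations may be discrete. Below, $c$ and $C$ denote positive constants that depend only on the constants in the assumptions and on the kernel. All bounds are for sufficiently large $n$.

### 2.2 A Copy of the Data for Clustering

Put
$$M=\lceil\log^2n\rceil,\qquad \ell_A=2\lceil M/\eta\rceil,\qquad \ell=\ell_A+5M,\qquad N=\lfloor n/\ell\rfloor .$$
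Cut the first $N\ell$ time points into $N$ periods of length $\ell$, with rescaled midpoints $t_1,\dots,t_N$. Divide each period into seven consecutive stretches:
$$\text{gap, training, gap, holdout, gap, training, gap.}$$
The two training stretches have length $\ell_A/2$, and the other five have length $M$. Let $A_{k,j}$ and $B_{k,j}$ be the averages of series $k$ over the training and holdout points of period $j$. These form vectors $A_k,B_k\in\mathbb R^N$.

For an integer $H$, divide $\{1,\dots,N\}$ into the cells $\{j:(a-1)/H<j/N\le a/H\}$, $a=1,\dots,H$. Let $\Pi_{H,d}$ be the orthogonal projection onto the vectors that are polynomials of degree at most $d$ on each cell. Set
$$D=\lceil n^{1/(2s)}/\eta\rceil,\qquad \Pi=\Pi_{D,1},\qquad \sigma^2=\eta/\ell_A .$$
The copy released for clustering is
$$W_k=\Pi(A_k+\sigma Z_k),\qquad k=1,\dots,p, \tag{2}$$
where the $Z_k$ are iid $N(0,I_N)$ and independent of the data.

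The copy can be presented as a series of the original length. Let $\check y_k=\mathcal EW_k$, where $\mathcal E:\mathbb R^N\to\mathbb R^n$ repeats the $j$th coordinate throughout period $j$ and uses the last coordinate at the leftover time points.

**Theorem 2.1.** Assume (A1)–(A4).

(i) $E\check y_k=\mathcal A\mu_k$, where $\mathcal A$ is a linear map that fixes constants and satisfies $|\mathcal Af-f|\le C\eta^{1/2}$ for all $f\in\mathcal H(s,2L)$.

(ii) For every $f\in\mathcal H(s,2L)$,
$$\|\langle f,\check y_k\rangle-\langle f,y_k\rangle\|_2\le C\eta^{1/2}(1+|f|).$$

(iii) If the errors are iid $N(0,1)$, adding independent Gaussian noise with a known law turns $\check y_k$ into a vector distributed exactly as $N\{\mathcal A\mu_k,(1+C\eta)I_n\}$.

The norm in (i) is not divided by $n^{1/2}$. Thus the distortion is negligible even for trends that a single series can barely tell apart. In (ii), take $f$ to be the difference of two centered candidate trends. Then $\langle f,y_k\rangle$ is the statistic by which least squares chooses between them when the shift is free.

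### 2.3 Estimation After Clustering

Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. For a bandwidth $b$ and $t\in\mathcal T=\{1/n,\dots,1\}$, let $w_i(t)$ be the local linear weights for the design $\{i/n\}$. The full-data estimate for a fixed set $S$, and its mean, are
$$\hat\mu_{S,b}(t)=\frac1{|S|}\sum_{k\in S}\sum_{i=1}^nw_i(t)y_{k,i},\qquad \mu_{S,b}(t)=\sum_{i=1}^nw_i(t)\mu_S(i/n).$$
This is the estimate of Zhang (2013). It serves as our oracle.

Let $\omega(t)\in\mathbb R^N$ be the local linear weights for the design $\{t_j\}$, with the same kernel and bandwidth. Put
$$d=\Big\lceil\frac{4s^2}{2s-1}\Big\rceil,\qquad H_b=D\Big\lfloor\frac{\eta^2}{Db}\Big\rfloor,\qquad v=\Pi_{H_b,d}\,\omega(t),\qquad u=\omega(t)-v .$$
Our estimate is
$$\tilde\mu_{S,b}(t)=\frac1{|S|}\sum_{k\in S}\{\langle u,A_k\rangle+\langle v,B_k\rangle\}. \tag{3}$$
Equivalently, we smooth $A_k+\Pi_{H_b,d}(B_k-A_k)$. The coarse part of the training data is replaced by that of the holdout data.

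Let $\mathcal B=\{b:nb\in\mathbb N,\ n^{\gamma-1}\le b\le\eta^2/D\}$. Call a pair $(S,b)$ *admissible* if
$$|S|\ge n^\gamma,\qquad b\in\mathcal B,\qquad n|S|b^{2s+1}\le\log^2n. \tag{4}$$
The last condition only excludes oversmoothing.

A *selection rule* is any measurable function of $W_1,\dots,W_p$ and an independent random seed that returns a nonempty list of at most $n^{1/\gamma}$ admissible pairs. The sets may overlap. For example, the list may contain all large nodes of a dendrogram, or the clusters found by several algorithms. Let $\mathcal W$ be the $\sigma$-field generated by the copy and the seed.

For $\iota=(S,b,t)$, with $(S,b)$ on the list and $t\in\mathcal T$, define
$$T_\iota=(nb|S|)^{1/2}\{\tilde\mu_{S,b}(t)-\mu_{S,b}(t)\}.$$
Let $\Gamma$ be the covariance matrix that $T=(T_\iota)$ would have if the list were fixed in advance. Let $\Gamma^o$ be the same matrix with $\hat\mu$ in place of $\tilde\mu$.

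**Theorem 2.2.** Assume (A1)–(A4). For every selection rule, the diagonal entries of $\Gamma^o$ lie in $[c,C]$ and
$$|\Gamma-\Gamma^o|_\infty\le C\eta^{1/2}. \tag{5}$$
Moreover, with probability at least $1-n^{-1}$,
$$\sup_{\mathcal R}\big|\operatorname{pr}(T\in\mathcal R\mid\mathcal W)-N(0,\Gamma)(\mathcal R)\big|\le n^{-c}, \tag{6}$$
where the supremum is over all rectangles.

In particular, for a selected pair and a given $t$, the conditional law of $T_\iota/(\Gamma^o_{\iota\iota})^{1/2}$ tends to $N(0,1)$. The centering and the variance are those of the oracle. Hence the central limit theorem of Zhang (2013) for group trends holds for (3), whether or not the clustering is correct.

*Remark 2.1.* Inference from the holdout alone would multiply the variance by a factor of order $1/\eta$. By (A4) this factor can be a power of $n$, whereas the factor in (5) tends to one. There is no conflict with the conservation of Fisher information. The coarse components are indeed estimated poorly, but they account for a vanishing share of the error of a pooled curve estimate.

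### 2.4 The Necessary Cluster Size

In this subsection the errors are iid $N(0,1)$. A *release scheme* is any Markov kernel, depending on $n$, that is applied independently to each $y_k$ to produce $W_k$. Examples are splitting the time axis, adding noise, smoothing, releasing the raw data, and (2).

Let $P_f$ and $Q_f$ be the laws of $y_k$ and $W_k$ when the trend is $f$. Write $d_H(P,P')=\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$. Call the scheme *lossless* if
$$\varepsilon_n=\sup_{f,f'}\{d_H(P_f,P_{f'})-d_H(Q_f,Q_{f'})\}\to0, \tag{7}$$
where $f$ and $f'$ range over the members of $\mathcal H(s,L)$ that sum to zero over the design. This asks only that any two shapes remain as distinguishable as they were.

The oracle rate in the maximum norm, for a cluster containing a fixed fraction of the series, is
$$r_n=\{\log n/(np)\}^{s/(2s+1)}.$$
Consider randomized rules that use $W_1,\dots,W_p$ to select a set $\hat S$ with $p/3\le|\hat S|\le2p/3$. An estimator may use all the data, the released copy and $\hat S$. Like (3), it is not told which rule was used. This is universal validity in the spirit of Berk et al. (2013).

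**Theorem 2.3.** Suppose that $n^\gamma\le p=O(n^{1/(2s)}\log n)$ and that the release scheme is lossless. Then for every constant $\Lambda>0$,
$$\inf_{\bar\mu}\ \sup_{\mu_1,\dots,\mu_p\in\mathcal H(s,L)}\ \sup_{\hat S}\ \operatorname{pr}\Big\{\max_{t\in\mathcal T}|\bar\mu(t)-\mu_{\hat S}(t)|>\Lambda r_n\Big\}\to1 .$$
This remains true if the $p$ trends take at most two distinct values.

**Corollary 2.1.** Let the errors be iid $N(0,1)$ and let $n^\varepsilon\le p\le n^{2s-\varepsilon}$ for some $\varepsilon>0$. There exist a lossless scheme and an estimator with error $O_p(r_n)$, uniformly over trends and rules, if and only if
$$\frac{p}{n^{1/(2s)}\log n}\to\infty. \tag{8}$$

Condition (8) is equivalent to $r_n=o(n^{-1/2})$. The selection bias can therefore be removed without cost precisely when the spurious trend described in Section 1 would dominate the oracle error.

## 3. IMPLEMENTATION

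### 3.1 Simultaneous Confidence Bands

For $j<N$, put $\hat A_{k,j}=(A_{k,j+1}-A_{k,j})/\sqrt2$, and set $\hat A_{k,N}=\hat A_{k,N-1}$. Define $\hat B_{k,j}$ in the same way. The procedure is as follows.

1. Compute (2), cluster the copy by any method, and list the admissible pairs of interest.
2. Compute (3) for each listed pair.
3. With iid standard normal multipliers $z_{k,j}$ and $z'_{k,j}$, simulate
$$T^*_\iota=(nb/|S|)^{1/2}\sum_{k\in S}\sum_{j=1}^N(u_j\hat A_{k,j}z_{k,j}+v_j\hat B_{k,j}z'_{k,j}).$$
Let $\hat\Gamma$ be its covariance matrix over the multipliers. Let $\hat q$ be the $(1-\alpha)$th quantile of $\max_\iota|T^*_\iota|/\hat\Gamma_{\iota\iota}^{1/2}$.
4. Report $\tilde\mu_{S,b}(t)\pm\hat q\,\{\hat\Gamma_{\iota\iota}/(nb|S|)\}^{1/2}$.

For comparison, consider an oracle who fixes the list in advance, uses all the data, and knows $\Gamma^o$. Its half-width is $q^o\{\Gamma^o_{\iota\iota}/(nb|S|)\}^{1/2}$, where $q^o$ is the corresponding quantile under $N(0,\Gamma^o)$.

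**Theorem 3.1.** Assume (A1)–(A4) and fix $\alpha\in(0,1)$. Uniformly over trends and selection rules,
$$\operatorname{pr}\{\text{the bands contain }\mu_{S,b}(t)\text{ for all listed }(S,b)\text{ and all }t\in\mathcal T\mid\mathcal W\}\to1-\alpha$$
and
$$\max_\iota\left|\frac{\hat q\,\hat\Gamma_{\iota\iota}^{1/2}}{q^o(\Gamma^o_{\iota\iota})^{1/2}}-1\right|\to0,$$
both in probability.

To cover $\mu_S$ itself, add the usual bias allowance $L\sum_i|w_i(t)||i/n-t|^s$ to the half-width. The oracle uses the same allowance. The limiting coverage is then at least $1-\alpha$, and the ratio of widths still tends to one.

### 3.2 Choice of the Tuning Parameters

For a cluster of size $m$, the bandwidth that balances bias and noise in the maximum norm is $b\asymp\{\log n/(nm)\}^{1/(2s+1)}$. It satisfies
$$bn^{1/(2s)}\asymp(n^{1/(2s)}\log n/m)^{1/(2s+1)}.$$
Suppose that bands are wanted for all clusters with $m_0\le m\le n^{2s-\varepsilon}$, where $m_0/(n^{1/(2s)}\log n)\to\infty$. Let $b_0$ be the largest of the corresponding bandwidths, rounded to multiples of $1/n$, and take
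$$\eta=\max\{(2b_0n^{1/(2s)})^{1/3},\,n^{-c_0}\}. \tag{9}$$
Then (A4) holds and $b_0\le\eta^2/D$. All these pairs satisfy (4) when $\gamma$ is small enough. So do the pairs with $b\asymp(nm)^{-1/(2s+1)}$, the usual choice for mean squared error. For $s=2$ the polynomial degree is $d=6$.

## 4. CONCLUSION

For large clusters of smooth trends, clustering and curve estimation can draw on asymptotically disjoint parts of the data. Under (A1)–(A4), oracle inference then requires neither a separation condition nor an analysis of the clustering algorithm. In the Gaussian model, (8) marks exactly where this becomes possible for series-by-series schemes.

Several limits should be noted. The results are asymptotic, and finite-sample performance is not studied here. They concern curves and their values, and not functionals that can be estimated at a parametric rate. For general errors the copy preserves least squares comparisons, which need not exhaust the likelihood. The rules in the proof of Theorem 2.3 consult a fixed labeling of the series, as an analyst with prior knowledge might. That theorem therefore leaves open what can be achieved below the boundary by an estimator designed for one known algorithm. Dependence across series is also left open.

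## APPENDIX: TECHNICAL PROOFS

Write $X\prec x$ if there is a constant $C_1$, depending only on $s$, such that for all $\epsilon,a>0$,
$$\operatorname{pr}(|X|>n^\epsilon\eta^{-C_1}x)\le n^{-a}$$
for large $n$, uniformly in all indices. This relation is preserved by maxima over polynomially many indices. If $X\prec n^{-c}$ with $c$ depending only on $s$ and $\gamma$, then (A4) gives $|X|\le n^{-c/2}$ outside an event of probability $O(n^{-\infty})$. Here $O(n^{-\infty})$ means $O(n^{-a})$ for every $a$.

Since $N\asymp n\eta/M$, a small $c_0$ also ensures that, for $b\in\mathcal B$,
$$(Nb)^{-1}\le\eta,\qquad D/N\le\eta,\qquad N^{-\min(s,1)}\le(\eta/n)^{1/2}.$$
Note that $\eta^2/(2b)\le H_b\le\eta^2/b$, and that the $H_b$-cells refine the $D$-cells.

We use two standard facts. First, by equivalence of norms on polynomials of bounded degree, the entries of $\Pi_{H,d}$ are $O(H/N)$ when $N/H\to\infty$. Hence these block diagonal projections have bounded operator norms for $|\cdot|_1$ and $|\cdot|_\infty$.

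Second, interpolation between (A2) and (A3) shows that $\theta_{i,r}$ decays geometrically for every $r$. The martingale decomposition of Wu (2005) and Burkholder's inequality then give geometrically decaying covariances and
$$\Big\|\sum_ia_ie_{k,i}\Big\|_r\le C_r|a|,\qquad \|e_{k,i}-e^\circ_{k,i}\|_r=O(n^{-\infty}), \tag{10}$$
where $e^\circ_{k,i}=E(e_{k,i}\mid\epsilon_{k,i-M+1},\dots,\epsilon_{k,i})$.

Put $\xi_k=A_k-EA_k$ and $\zeta_k=B_k-EB_k$. Let $\xi_k^\circ$ and $\zeta_k^\circ$ be the same averages formed from $e^\circ$. Because of the gaps, their $2N$ coordinates are independent.

*Proof.* (Theorem 2.1) On each $D$-cell, $f$ is within $CD^{-s}$ of an affine function. Over a period and any adjoining leftover points, it oscillates by at most $CN^{-\min(s,1)}$. Since $\Pi$ is bounded in the maximum norm,
$$|\mathcal Af-f|_\infty\le C\{D^{-s}+N^{-\min(s,1)}\}\le C(\eta/n)^{1/2}.$$
This proves (i).

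For (ii), the mean contributes at most $C\eta^{1/2}|f|$ by (i). The added noise contributes at most $\sigma(2\ell)^{1/2}|f|\le C\eta^{1/2}|f|$. It remains to bound $\langle f,\mathcal E\Pi\xi_k-e_k\rangle$.

Let $x=\Pi\{f(t_j)\}_j$. As above, $|f-\mathcal Ex|\le C\eta^{1/2}$. The map $e_k\mapsto\mathcal E\Pi\xi_k$ has bounded operator norm, so by (10) we may replace $f$ by $\mathcal Ex$ at a cost of $C\eta^{1/2}$. Every $x$ in the range of $\Pi$ satisfies
$$x_N^2\le C(D/N)|x|^2\le C\eta|x|^2,\qquad \ell|x|^2\le|\mathcal Ex|^2\le(1+C\eta)\ell|x|^2. \tag{11}$$
In $\langle\mathcal Ex,\mathcal E\Pi\xi_k-e_k\rangle$, the coefficient of $e_{k,i}$ is $(\ell/\ell_A-1)x_j$ at training points of period $j$ and $-x_j$ at its other points. The leftover points add a coefficient vector of norm at most $C\ell^{1/2}|x_N|$. The total squared norm is at most $C\eta\ell|x|^2\le C\eta(1+|f|^2)$, and (10) gives (ii).

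In (iii), $\check y_k$ is Gaussian with covariance $(1+\eta)\ell_A^{-1}\mathcal E\Pi\mathcal E^\top$. By (11) this is at most $(1+C\eta)I_n$. Add independent Gaussian noise whose covariance is the difference. □

The next lemma compares our weights with the oracle weights. Write $\langle u,A_k\rangle+\langle v,B_k\rangle=\sum_i\tilde w_iy_{k,i}$.

**Lemma A.1.** Uniformly in $b\in\mathcal B$, $t\in\mathcal T$ and $k$:

(i) $|u|_1+|v|_1\le C$ and $|u|_\infty+|v|_\infty+|u|^2+|v|^2\le C/(Nb)$;

(ii) $nb|\tilde w-w|^2\le C\eta$;

(iii) $|\sum_i(\tilde w_i-w_i)\mu_k(i/n)|\le Cb^s(Nb)^{-1/2}$;

(iv) $nb\operatorname{var}(\sum_iw_ie_{k,i})=g_k(t)\,nb|w|^2+o(1)$, and this lies in $[c,C]$.

*Proof.* At least half of the kernel window lies in $[0,1]$, so the normalized moment matrices of the local linear fits are uniformly invertible. Approximating their entries by integrals gives
$$|w_i|\le\frac C{nb},\qquad |w_{i+1}-w_i|\le\frac C{(nb)^2},\qquad \Big|\frac{\omega_j}\ell-w_i\Big|\le\frac{C}{nb\cdot Nb} \tag{12}$$
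for $i$ in period $j$. Both sets of weights vanish outside the window and reproduce affine functions. Hence $|\omega|_1\le C$, $|v|_1\le C$ and $|v|_\infty\le CH_b/N$. Part (i) follows.

The weight $\tilde w_i$ equals $(\omega_j-v_j)/\ell_A$ at training points, $v_j/M$ at holdout points, and zero elsewhere. The terms containing $v$ have squared norm at most
$$2|v|^2/M\le CH_b/(NM)\le C\eta/(nb).$$
By (12), $|\omega_j/\ell_A-w_i|\le C\eta/(nb)$ at training points. The other points make up a fraction $O(\eta)$ of the window. This proves (ii).

The training and holdout points are symmetric about $t_j$. Therefore $EA_{k,j}$ and $EB_{k,j}$ both equal $\mu_k(t_j)+O(N^{-s})$, and
$$\sum_i\tilde w_i\mu_k(i/n)=\sum_j\omega_j\mu_k(t_j)+O(N^{-s}).$$
To compare the last sum with $\sum_iw_i\mu_k(i/n)$, subtract from $\mu_k$ its value at $t$ if $s\le1$, or its tangent at $t$ if $s>1$. Within distance $2b$ of $t$, the remainder is $O(b^s)$ and oscillates by $O\{b^s(Nb)^{-\min(s,1)}\}$ over a period. The leftover points have total absolute weight $O\{(Nb)^{-1}\}$. Now (12) gives (iii).

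For (iv), within the window the lag $l$ covariance differs from that of the process frozen at $t$ by $O(b^{1/2})$. Both decay geometrically in $l$. Summing over lags and using (12) gives the expansion. Finally $nb|w|^2\in[c,C]$, since the weights sum to one and at most $2nb+1$ of them are nonzero. □

The following lemma is the main step. Let
$$V_k(b,t)=\langle u,\xi_k\rangle+\langle v,\zeta_k\rangle,\qquad \chi=\frac{2s-1}{4s},\qquad c_1=\min(\chi,\gamma s).$$

**Lemma A.2.** Let $V=V_k(b,t)$ and $V'=V_k(b',t')$, with $b,b'\in\mathcal B$. Then
$$E(V\mid W_k)\prec b^sn^{-c_1},\qquad n(bb')^{1/2}\{E(VV'\mid W_k)-E(VV')\}\prec n^{-c_1}.$$

*Proof.* Drop the index $k$. Let $\pi_j$ be the $j$th column of $\Pi$. It is an affine function of $j$ on each $D$-cell, and $|\pi_j|^2\le CD/N$. Thus
$$\lambda:=\sigma^{-1}\max_j|\pi_j|\le CM\eta^{-2}n^{-\chi}.$$
In particular, $\lambda\prec n^{-\chi}$ and $\lambda\le n^{-\chi/2}$. Put $X=\Pi\xi$ and $X^\circ=\Pi\xi^\circ=\sum_j\xi_j^\circ\pi_j$.

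*Step 1: Gaussian smoothing.* Let $F$ be measurable with $|F|\le1$. On the range of $\Pi$ define
$$f(x)=EF(\Pi EA+x+\sigma\Pi Z).$$
Then $E\{UF(W)\}=E\{Uf(X)\}$ for every integrable function $U$ of the errors.

Let $\Theta$ be a tensor of order $q$ on the range of $\Pi$. Differentiating the Gaussian density gives
$$\langle\Theta,\nabla^qf(x)\rangle=\sigma^{-q}E\{F(\Pi EA+x+\sigma\Pi Z)I_q(\Theta)\}, \tag{13}$$
where $I_q(\Theta)$ is a Hermite polynomial of degree $q$ in $\Pi Z$ that does not depend on $F$. It satisfies $\|I_q(\Theta)\|_2\le(q!)^{1/2}|\Theta|$. By Gaussian hypercontractivity, $\|I_q(\Theta)\|_r\le C_{q,r}|\Theta|$.

Two consequences will be used. Every derivative of $f$ of order $q$ along the directions $\pi_j$ is bounded by $C_q\lambda^q$. Also, $f$ and its derivatives of fixed order have polynomially bounded Lipschitz constants. By (10), we may therefore exchange $(\xi,\zeta,X)$ and $(\xi^\circ,\zeta^\circ,X^\circ)$ in the expectations below at a cost of $O(n^{-\infty})$, uniformly in $F$.

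*Step 2: A scalar expansion.* Let $U$ have all moments and let $\psi$ be a polynomial. Define numbers $a_q$ by the formal power series
$$\sum_qa_qz^q/q!=E\{\psi(U)e^{zU}\}/E(e^{zU}).$$
For every integer $R$,
$$E\{\psi(U)\varphi(U)\}=\sum_{q=0}^R\frac{a_q}{q!}E\varphi^{(q)}(U)+O(\sup|\varphi^{(R+1)}|), \tag{14}$$
with a constant depending on $R$, $\psi$ and finitely many moments of $U$. Indeed, comparing coefficients shows that (14) is exact for polynomials $\varphi$ of degree at most $R$. The general case follows by subtracting the Taylor polynomial of $\varphi$ at zero.

For $\psi(x)=x$, $a_q$ is the cumulant of order $q+1$. For $\psi(x)=x^2$, $a_0=EU^2$.

*Step 3: The cumulants are smooth in time.* Define $\xi^\circ(t)$ from the innovations of the first period, in the same way as $\xi_1^\circ$, but with all time arguments of $G$ translated by $t-t_1$. Then $\xi_j^\circ$ has the law of $\xi^\circ(t_j)$.

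Averages and conditional expectations are contractions on $\mathcal L^r$. By (A2), the map $t\mapsto\xi^\circ(t)$ is therefore bounded and $s$-Hölder on $[t_1,t_N]$ in every $\mathcal L^r$, uniformly in $n$. By Hölder's inequality and the product rule, its moments are bounded and $s$-Hölder. The same holds for its cumulants $\kappa_q(t)$.

Consider the tensors
$$\Theta_q=\frac1{q!}\sum_ju_j\,\kappa_{q+1}(t_j)\,\pi_j^{\otimes q},\qquad q\ge1.$$
On each $H_b$-cell, $\kappa_{q+1}(t_j)$ is within $C_qH_b^{-s}$ of an affine function of $j$. The product of that affine function with $\pi_j^{\otimes q}$ is a polynomial in $j$ of degree at most $q+1$.

For $q<d$ this polynomial contributes nothing, because $\Pi_{H_b,d}u=0$. Since $|u|_1\le C$, it follows that $\sigma^{-q}|\Theta_q|\le C_q\lambda^qH_b^{-s}$. For $q\ge d$ we use the trivial bound $C_q\lambda^q$. As $d\chi\ge s$ and $nb\ge n^\gamma$, in both cases
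$$\sigma^{-q}|\Theta_q|\le C_q\delta_b,\qquad \delta_b:=\lambda H_b^{-s}+\lambda^d\prec b^sn^{-\chi}+n^{-s}\prec b^sn^{-c_1}. \tag{15}$$

*Step 4: The conditional mean.* The vector $\zeta^\circ$ is centered and independent of $\xi^\circ$. Apply (14) to each $\xi_j^\circ$, holding the other coordinates fixed, and sum with weights $u_j$. Using Step 1,
$$E\{VF(W)\}=\sum_{q=1}^RE\langle\Theta_q,\nabla^qf(X)\rangle+O(\lambda^{R+1})+O(n^{-\infty}).$$
By (13), the sum equals $E\{YF(W)\}$ with $Y=\sum_{q=1}^R\sigma^{-q}I_q(\Theta_q)$. Taking the supremum over $F$ gives
$$\|E(V\mid W)-E(Y\mid W)\|_1=O(n^{-\chi(R+1)/2}).$$
Also $\|E(Y\mid W)\|_r\le C_{R,r}\delta_b$ by (15). Since $R$ and $r$ are arbitrary, Markov's inequality proves the first claim.

*Step 5: The conditional second moment.* Use primes for the quantities attached to $(b',t')$. By independence, the cross terms between $\xi^\circ$ and $\zeta^\circ$ vanish. The term quadratic in $\zeta^\circ$ contributes its mean times $Ef(X^\circ)$.

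For $j\ne l$, apply (14) to $E\{\xi_j^\circ\xi_l^\circ f(X^\circ)\}$, first in $\xi_j^\circ$ and then in $\xi_l^\circ$. Summing with weights $u_ju'_l$ gives
$$\sum_{q,q'=1}^RE\langle\Theta_q\otimes\Theta'_{q'}-\Delta_{q,q'},\nabla^{q+q'}f(X^\circ)\rangle+O(\lambda^{R+1}).$$
Here $\Delta_{q,q'}$ collects the terms of the tensor product with $j=l$, so that $\sigma^{-q-q'}|\Delta_{q,q'}|\le C_R\lambda^2|u||u'|$.

For $j=l$, apply (14) with $\psi(x)=x^2$. The term $q=0$ gives $\sum_ju_ju_j'\kappa_2(t_j)Ef(X^\circ)$. Each term with $1\le q\le R$ involves a tensor whose norm, multiplied by $\sigma^{-q}$, is at most $C_R\lambda|u||u'|$.

Combining these terms and applying (13), we obtain
$$E[\{VV'-E(VV')\}F(W)]=E\{Y'F(W)\}+O(n^{-\chi(R+1)/2}),$$
where $Y'$ does not depend on $F$ and
$$\|Y'\|_r\le C_{R,r}(\delta_b\delta_{b'}+\lambda|u||u'|).$$
On $\mathcal B$ we have $nb^{2s+1}\le1$, and Lemma A.1 gives $nb|u|^2\prec1$. The second claim now follows as in Step 4. □

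We need four known facts. Let $X_1,\dots,X_p$ be independent centered vectors in $\mathbb R^J$, with $p,J\ge4$ and $|X_k|_\infty\le\delta$. Suppose that each coordinate of their sum has variance in $[c,C]$. Let $Y$ be centered Gaussian with the covariance of the sum. Let $Y'$ be centered Gaussian with covariance entrywise within $\Delta$ of that of $Y$.

(G1) The rectangle probabilities of $\sum_kX_k$ and $Y$ differ by at most $C\{\delta^2\log^7(pJ)\}^{1/6}$. This is Proposition 2.1 of Chernozhukov, Chetverikov, and Kato (2017), applied to $p^{1/2}X_k$.

(G2) Moving each face of a rectangle by at most $a$ changes its probability under $Y$ by at most $Ca(\log J)^{1/2}$. This is Nazarov's inequality, Lemma A.1 of the same article.

(G3) The rectangle probabilities of $Y$ and $Y'$ differ by at most $C\Delta^{1/2}\log J$ (Chernozhukov et al. 2022, Proposition 2.1).

(G4) $\big|E|Y|_\infty-E|Y'|_\infty\big|\le C(\Delta\log J)^{1/2}$ (Chatterjee 2005).

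*Proof.* (Theorem 2.2) Independence across series gives
$$\Gamma_{\iota\iota'}=\frac{n(bb')^{1/2}}{(|S||S'|)^{1/2}}\sum_{k\in S\cap S'}E\{V_k(b,t)V_k(b',t')\}, \tag{16}$$
and similarly for $\Gamma^o$. Since $|S\cap S'|\le(|S||S'|)^{1/2}$, the diagonal bounds and (5) follow from (10) and Lemma A.1(ii) and (iv).

By (4), $(nb|S|)^{1/2}b^s\le\log n$. Lemma A.1(iii) therefore gives
$$T_\iota=(nb/|S|)^{1/2}\sum_{k\in S}V_k(b,t)+O(n^{-c}). \tag{17}$$

Given $\mathcal W$, the list is fixed and the error series are independent. The $k$th series has its conditional law given $W_k$. Outside an event of probability $O(n^{-\infty})$, the bounds of Lemma A.2 hold for all $k,b,b',t,t'$ at once. This event does not depend on the rule. When the bounds hold, the sums in (17) have conditional means $O(n^{-c})$, and their conditional covariance matrix is entrywise within $O(n^{-c})$ of $\Gamma$.

Let $U_k=\max_{b,t}(nb)^{1/2}|V_k(b,t)|$. By (10) and Lemma A.1, $\|U_k\|_r\le C_rn^{2/r}$ for every $r$. Hence
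$$E\{(1+U_k^2)\mathbf 1(U_k>n^{\gamma/4})\}=O(n^{-\infty}).$$
By Markov's inequality, for any fixed $a$ the corresponding conditional expectations given $W_k$ are all at most $n^{-a}$, outside an event of probability $O(n^{-\infty})$. We may thus replace $V_k$ by $V_k\mathbf 1(U_k\le n^{\gamma/4})$. For large $a$, this changes the conditional law in total variation, and the conditional means and covariances, by $O(n^{-1})$.

After conditional centering, the summands in (17) are bounded by $2n^{-\gamma/4}$, because $|S|\ge n^\gamma$. The dimension is at most $n^{1+1/\gamma}$. Apply (G1) conditionally, then (G3) to replace the covariance by $\Gamma$, and then (G2) to remove the shifts of size $O(n^{-c})$. This proves (6). □

*Proof.* (Theorem 2.3) Take a nonzero smooth function supported in $(0,1)$ and antisymmetric about $1/2$. Place rescaled copies of it symmetrically on $J$ disjoint runs of $\lfloor n/J\rfloor$ time points, and normalize them. This gives orthonormal vectors $\phi_1,\dots,\phi_J$ that sum to zero over the design, with $|\phi_j|_\infty\asymp(J/n)^{1/2}$.

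Let $h=cn^{1/2}J^{-s-1/2}$ with $c$ small. Then $f_\vartheta=\sum_j\vartheta_j\phi_j$ belongs to $\mathcal H(s,L)$ whenever $|\vartheta|_\infty\le2h$. Choose $J\asymp r_n^{-1/s}$ with a constant so small that $h|\phi_j|_\infty>6\Lambda r_n$. From now on constants may also depend on $\Lambda$ and on the constant in the upper bound for $p$. The assumptions on $p$ give $J=o(n)$ and
$$\log J\asymp\log n,\qquad ph^2\asymp\log n,\qquad h\to0,\qquad Jh^2\asymp nr_n^2\ge c. \tag{18}$$

*Step 1: A lossless scheme leaves little information in most directions.* For one series with trend $f_\vartheta$, put
$$X_j=\langle\phi_j,y\rangle-\vartheta_j,\qquad \bar X_j=E_\vartheta(X_j\mid W),\qquad I(\vartheta)=E_\vartheta(\bar X\bar X^\top).$$
The density of $Q_{f_\vartheta}$ with respect to $Q_0$ is the conditional expectation of a Gaussian likelihood ratio. It is positive and smooth in $\vartheta$, with score $\bar X$. Differentiating its square root and applying Minkowski's inequality gives, for any piecewise linear path,
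$$d_H(Q_{f_{\vartheta(0)}},Q_{f_{\vartheta(x_0)}})\le\frac12\int_0^{x_0}\{\dot\vartheta(x)^\top I(\vartheta(x))\dot\vartheta(x)\}^{1/2}dx. \tag{19}$$

Let $\Upsilon$ be the triangular wave with period 4, range $[-1,1]$ and slopes $\pm1$. Take the random path $\vartheta_j(x)=h\Upsilon(U_j+x)$, with $U_j$ iid uniform on $[0,4]$. At each $x$, the position is uniform on $[-h,h]^J$. The coordinates of $\dot\vartheta(x)/h$ are iid signs, independent of the position.

Put $\delta=\varepsilon_n^{1/2}+n^{-1}$ and $x_0=\delta/(hJ^{1/2})$. By the last bound in (18), $x_0\le C\delta$. By Jensen's inequality, the expected right side of (19) is at most
$$(\delta/2)\{E\operatorname{tr}I(\vartheta)/J\}^{1/2},$$
with $\vartheta$ uniform on the cube.

Each coordinate of the path avoids a turn with probability $1-x_0/2$. Hence $a=|\vartheta(x_0)-\vartheta(0)|$ satisfies $a\le\delta$ and $Ea\ge\delta(1-x_0/2)$. The full-data Hellinger distance between the endpoints is
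$$\{2(1-e^{-a^2/8})\}^{1/2}\ge(a/2)(1-a^2/16).$$
By (7) and (19),
$$\{E\operatorname{tr}I(\vartheta)/J\}^{1/2}\ge1-C\delta-2\varepsilon_n/\delta\to1 .$$
We may therefore fix $\vartheta\in[-h,h]^J$ such that
$$\varrho_j:=E_\vartheta(X_j-\bar X_j)^2=1-I_{jj}(\vartheta)\qquad\text{satisfies}\qquad J^{-1}\sum_j\varrho_j\to0. \tag{20}$$

*Step 2: Selection can hide a true feature.* Let $\hat S=\{k:\tau_k=1\}$, where the signs $\tau_k$ are generated as follows. Under $\mathbb P_0$, all trends equal $f_\vartheta$, and the $\tau_k$ are fair signs independent of everything else.

Under $\mathbb P_j$, draw iid fair signs $z_k$ and give series $k$ the trend $f_\vartheta+z_kh\phi_j$. Given $z$ and the copy, draw the $\tau_k$ independently with
$$\operatorname{pr}(\tau_k=1)=\{1+z_k/2-\psi_j(W_k)\}/2,$$
where $\psi_j$ is $h\bar X_j/2$ clipped to $[-1/2,1/2]$. For each fixed $(j,z)$ there are at most two distinct trends, and the rule uses the data only through the copy.

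After averaging over $z$, the triples $(y_k,W_k,\tau_k)$ are iid. The likelihood ratio of one triple under $\mathbb P_j$ relative to $\mathbb P_0$ is
$$\mathcal D_j=e^{-h^2/2}\{(1-\tau\psi_j)\cosh(hX_j)+(\tau/2)\sinh(hX_j)\}.$$
In $\mathcal L^2(\mathbb P_0)$ we have
$$e^{-h^2/2}\cosh(hX_j)=1+O(h^2),\qquad e^{-h^2/2}\sinh(hX_j)=hX_j+O(h^3).$$
Moreover $|\psi_j-h\bar X_j/2|\le h^2\bar X_j^2/2$ and $E\bar X_j^4\le3$. Hence, in the same norm,
$$\mathcal D_j-1=(\tau h/2)(X_j-\bar X_j)+O(h^2).$$
The Kullback–Leibler divergence is at most the chi-squared divergence. By (18) and (20),
$$J^{-1}\sum_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le Cph^2\Big(J^{-1}\sum_j\varrho_j+h^2\Big)=o(\log J).$$
By Fano's inequality (Tsybakov 2009, Chapter 2), any guess of $j$ based on the data, the copy and $\hat S$ has average error probability at least $1-\{o(\log J)+\log2\}/\log J\to1$.

*Step 3: An accurate estimator would identify $j$.* Under $\mathbb P_j$, the Cauchy–Schwarz inequality gives $E|\psi_j|=O(h)$. Thus
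$$\operatorname{pr}(\tau_k=1)=\tfrac12+O(h),\qquad E\{z_k\mathbf 1(\tau_k=1)\}=\tfrac14+O(h).$$
With probability tending to one, uniformly in $j$, we have $p/3\le|\hat S|\le2p/3$ and
$$\mu_{\hat S}=f_\vartheta+\bar zh\phi_j\qquad\text{for some }\bar z\ge1/3 .$$
On this event, if $|\bar\mu-\mu_{\hat S}|_\infty\le\Lambda r_n$, then $|\bar\mu(t)-f_\vartheta(t)|$ attains its maximum in the $j$th run. By Step 2, the probability of such accuracy, averaged over $(j,z)$, tends to zero.

Finally, let the rule output a fixed set of size $\lfloor p/2\rfloor$ whenever the size constraint fails. This changes the averaged probability by $o(1)$. Some fixed $(j,z)$ is at least as unfavorable as the average, which proves the theorem. □

*Proof.* (Corollary 2.1) If (8) fails, apply Theorem 2.3 along a subsequence.

Suppose that (8) holds, and use (9) with $m_0=p/3$ and $\gamma$ small. Write $\Psi_0(a)=\{2(1-e^{-a^2/8})\}^{1/2}$. By Theorem 2.1 and the data processing inequality,
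$$d_H(Q_f,Q_{f'})\ge\Psi_0\{(|f-f'|-C\eta^{1/2})_+/(1+C\eta)\}.$$
Both $\Psi_0'(a)$ and $a\Psi_0'(a)$ are bounded, so $\varepsilon_n=O(\eta^{1/2})$ and the scheme is lossless. By Theorem 2.2 and a Gaussian union bound, the error of (3) is
$$O_p[\{\log n/(npb)\}^{1/2}+b^s]=O_p(r_n).\qquad\square$$

*Proof.* (Theorem 3.1) We first show that, outside an event of probability $O(n^{-\infty})$,
$$|\hat\Gamma-\Gamma|_\infty\le n^{-c}. \tag{21}$$
The entries of $\hat\Gamma$ are given by (16) with the expectation replaced by
$$\sum_j(u_ju_j'\hat A_{k,j}^2+v_jv_j'\hat B_{k,j}^2).$$
It suffices to compare these quantities uniformly over $k,b,b',t,t'$, so the selection plays no role. By (10) we may use $e^\circ$ in place of $e$.

Smoothness of the trend and of $\kappa_2$ gives $E\hat A_{k,j}^2=\operatorname{var}(\xi^\circ_{k,j})+O(N^{-1/2})$. The variables $\hat A_{k,j}^2$ have bounded moments of all orders, and they are independent within each residue class of $j$ modulo 3. The Marcinkiewicz–Zygmund inequality and Lemma A.1(i) yield
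$$n(bb')^{1/2}\sum_ju_ju_j'\{\hat A_{k,j}^2-\operatorname{var}(\xi_{k,j}^\circ)\}\prec n(bb')^{1/2}(|u|_\infty|u'|+N^{-1/2}|u||u'|)\prec n^{-\gamma/2}.$$
The holdout terms are treated identically, and (21) follows. By Markov's inequality, (21) also has conditional probability $1-o_p(1)$ given $\mathcal W$.

Let $\Psi$ be the distribution function of the largest absolute standardized coordinate of $N(0,\Gamma)$. It is continuous and $\mathcal W$-measurable. By (21) and (G3),
$$\Psi^{-1}(1-\alpha-n^{-c})\le\hat q\le\Psi^{-1}(1-\alpha+n^{-c}).$$
These quantiles are $O(\log^{1/2}n)$, and $\hat\Gamma_{\iota\iota}/\Gamma_{\iota\iota}=1+O(n^{-c})$ uniformly. The coverage statement follows from (6) and (G2).

For the widths, (5) and (21) show that $\hat\Gamma_{\iota\iota}/\Gamma^o_{\iota\iota}\to1$ uniformly, and that the two correlation matrices differ entrywise by $o(1)$. By Gaussian concentration, $\hat q$ and $q^o$ are within $O(1)$ of the corresponding expected maxima. Hence (G4) gives $|\hat q-q^o|=o(\log^{1/2}n)$.

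Any listed pair supplies at least $c/b\ge cn^{1/(2s)}$ time points spaced $3b$ apart. Their oracle correlations tend to zero uniformly, because covariances decay geometrically. Sudakov's minoration gives $q^o\ge c\log^{1/2}n$. Therefore $\hat q/q^o\to1$. □

## REFERENCES

Akgün, O., and Okui, R. (2026), "Robust Inference Methods for Latent Group Panel Models Under Possible Group Non-Separation," arXiv:2511.18550.

Barbour, A. D. (1986), "Asymptotic Expansions Based on Smooth Functions in the Central Limit Theorem," *Probability Theory and Related Fields*, 72, 289–303.

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013), "Valid Post-Selection Inference," *The Annals of Statistics*, 41, 802–837.

Bonhomme, S., and Manresa, E. (2015), "Grouped Patterns of Heterogeneity in Panel Data," *Econometrica*, 83, 1147–1184.

Chatterjee, S. (2005), "An Error Bound in the Sudakov–Fernique Inequality," arXiv:math/0510424.

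Chen, Y. T., and Witten, D. M. (2023), "Selective Inference for k-Means Clustering," *Journal of Machine Learning Research*, 24(152), 1–41.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017), "Central Limit Theorems and Bootstrap in High Dimensions," *The Annals of Probability*, 45, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022), "Improved Central Limit Theorem and Bootstrap Approximations in High Dimensions," *The Annals of Statistics*, 50, 2562–2586.

Cox, D. R. (1975), "A Note on Data-Splitting for the Evaluation of Significance Levels," *Biometrika*, 62, 441–444.

Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J., and Witten, D. (2024), "Decomposing Gaussians With Unknown Covariance," arXiv:2409.11497.

Efron, B. (2011), "Tweedie's Formula and Selection Bias," *Journal of the American Statistical Association*, 106, 1602–1614.

Fithian, W., Sun, D., and Taylor, J. (2014), "Optimal Inference After Model Selection," arXiv:1410.2597.

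Gao, L. L., Bien, J., and Witten, D. (2024), "Selective Inference for Hierarchical Clustering," *Journal of the American Statistical Association*, 119, 332–342.

González-Delgado, J., Deronzier, M., Cortés, J., and Neuvial, P. (2023), "Post-Clustering Inference Under Dependence," arXiv:2310.11822.

Kallus, N., Puli, A. M., and Shalit, U. (2018), "Removing Hidden Confounding by Experimental Grounding," *Advances in Neural Information Processing Systems*, 31.

Khismatullina, M., and Vogt, M. (2022), "Multiscale Comparison of Nonparametric Trend Curves," arXiv:2209.10841.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025), "Data Fission: Splitting a Single Data Point," *Journal of the American Statistical Association*, 120, 135–146.

Patton, A. J., and Weller, B. M. (2023), "Testing for Unobserved Heterogeneity via k-Means Clustering," *Journal of Business & Economic Statistics*, 41, 737–751.

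Perry, R., Panigrahi, S., and Witten, D. (2026), "Post-Selection Inference for Penalized M-Estimators via Score Thinning," arXiv:2601.13514.

Rasines, D. G., and Young, G. A. (2023), "Splitting Strategies for Post-Selection Inference," *Biometrika*, 110, 597–614.

Tian, X., and Taylor, J. (2018), "Selective Inference With a Randomized Response," *The Annals of Statistics*, 46, 679–710.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Vogt, M., and Linton, O. (2020), "Multiscale Clustering of Nonparametric Regression Curves," *Journal of Econometrics*, 216, 305–325.

Wu, W. B. (2005), "Nonlinear System Theory: Another Look at Dependence," *Proceedings of the National Academy of Sciences*, 102, 14150–14154.

Zhang, T. (2013), "Clustering High-Dimensional Time Series Based on Parallelism," *Journal of the American Statistical Association*, 108, 577–588.
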